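# Extended Markov Ratio Decision Processes beyond Monotonicity, with a Tight Exponent in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $\mathfrak r(\pi)/\mathfrak d^\omega(\pi)$, expected reward over a power of expected risk, in a Markov decision process with $n$ states and $k$ actions. Zadorojniy, Osogami and Davidovich solved this problem in $O(n^4k^2)$ operations under monotonicity, uniqueness and irreducibility assumptions. We reduce the bound to $O(n^3k\log k)$, remove uniqueness, and remove irreducibility apart from a unichain condition in the average reward model. We also extend monotonicity to a hierarchy of conditions indexed by a depth $D$, with the earlier assumption contained in depth one. At depth $D$ our deterministic algorithm uses $O(n^{D+2}k^D\log k)$ operations, whatever the discount factor. Under the Strong Exponential Time Hypothesis, the exponent of $k$ is optimal at every depth and for every rational $\omega\in(0,1)$. With unbounded depth the problem is NP-hard.

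## 1 Introduction

One way to account for risk in a Markov Decision Process (MDP) is to measure reward per unit of risk. This leads to the ratio processes of [Derman, 1962]. [Zadorojniy *et al.*, 2023] introduced the Extended Markov Ratio Decision Process (EMRDP), in which the risk is raised to a power $\omega\in[0,1]$, and asked for strongly polynomial algorithms.

Their algorithm walks along the reward–risk frontier. They prove it correct under uniqueness, irreducibility and positivity assumptions. If, in addition, one ordering of the actions by risk is valid under all policies, they prove a bound of $O(n^4k^2)$ operations. They also note that the implementation of [Even and Zadorojniy, 2012] suggests $O(n^3k^2)$.

The endpoints $\omega=0$ and $\omega=1$ are linear programs, and linear programming is now known to be strongly polynomial (see [Li *et al.*, 2026]). That result does not cover $0<\omega<1$. For these exponents it is natural to ask how fast the monotone case can be solved, and what it costs to relax monotonicity.

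### 1.1 Contribution

We say that a process has *depth* $D$ if its states can be divided into $D$ layers so that the risk ordering at a state depends only on the actions taken in lower layers. Monotone processes have depth one. Our results hold in both the discounted and the average reward model.

1. **Fewer assumptions.** The frontier walk is correct without uniqueness. It needs no connectivity assumption in the discounted model, and only the unichain condition in the average model (Theorem 1).
2. **A faster algorithm for a larger class.** Depth $D$ is solved in $O(n^{D+2}k^D\log k)$ operations (Theorem 2, the main result). For monotone processes this is $O(n^3k\log k)$. It saves a factor $nk/\log k$ over the proved bound and $k/\log k$ over the suggested one. For $k\le n^{0.62}$, fast matrix multiplication gives $O(n^{D+1.53}k^{D+0.76})$ (Proposition 2).
3. **Lower bounds.** For every rational $\omega\in(0,1)$, the exponent $D$ of $k$ is optimal under the Strong Exponential Time Hypothesis (SETH). Without a bound on the depth the problem is NP-hard (Theorem 3).

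The earlier implementations examine all $nk$ state–action pairs at each step. Ours examines $O(n\log k)$ pairs per step, amortized over the worst-case number of steps. It looks only occasionally at actions far above the current one in the risk order, so it sometimes makes wrong steps and must undo them. Each correction is a long jump in that order, and the jump pays for the lost work.

### 1.2 Related Work

The frontier walk is the parametric simplex method of [Gass and Saaty, 1955], applied to controlled queues by [Zadorojniy *et al.*, 2009] and [Even and Zadorojniy, 2012]. For two actions, monotonicity is closely related to the $n$-step vectors of [Pang and Chandrasekaran, 1985], and the walk computes Whittle indices. [Niño-Mora, 2020] computes these in $O(n^3)$ operations. [Gast *et al.*, 2023] obtain $O(n^{2.5286})$ by delayed matrix updates, which we borrow in §5.3. For more actions, [Niño-Mora, 2022] moves between adjacent actions, under conditions that also restrict the reward. We allow arbitrary rewards, so the walk may skip actions. Solving on a subset of the constraints and then testing the rest is a familiar device; see [Clarkson, 1995].

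For a single MDP with fixed discount factor $\beta$, [Ye, 2011] proved policy iteration strongly polynomial. [Graur *et al.*, 2026] give, among other bounds, expected time $\tilde O((n^3k+n^{3.5})\log\frac1{1-\beta})$. [Li *et al.*, 2026] improve the first strongly polynomial algorithm for linear programming, which they attribute to OpenAI. Their bound has degree 50 in the number of inequalities.

Our notion of depth is in the spirit of the influence graphs of unique sink orientations [Weber and Gärtner, 2021]. On the negative side, [Etessami *et al.*, 2008] show that two-objective frontiers of MDPs can have $n^{\Omega(\log n)}$ vertices. [Pardalos and Vavasis, 1991] and [Matsui, 1996] prove NP-hardness of low-rank nonconvex problems over general polytopes. We use their idea of storing many digits in one linear form and enforcing consistency through its square, together with the variable splitting of [Williams, 2005].

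**Organization.** §2 fixes notation, and §3 defines the problem and its depth. §4 treats the general algorithm and §5 the fast one. §6 contains the lower bounds.

## 2 Background

Let $\mathcal S=\{1,\dots,n\}$ be the states. State $s$ has $k_s\le k$ actions, where $k\ge2$. A *pair* $(s,a)$ has a transition row vector $p_{s,a}$, a reward $r(s,a)$ and a risk $d(s,a)$. Policies are stationary and may be randomized.

The discounted model has a discount factor $\beta\in(0,1)$ and an initial distribution $\nu$. In the average model we always assume that the process is *unichain*: every deterministic policy has one recurrent class. Let $\rho^\pi$ be the occupation measure of $\pi$, normalized to total mass one, and put
$$\mathfrak r(\pi)=r^\top\rho^\pi,\qquad \mathfrak d(\pi)=d^\top\rho^\pi .$$

Write $e_s$ for a unit row vector. In the discounted model set $q_{s,a}=e_s-\beta p_{s,a}$ and $\mu=(1-\beta)\nu$. In the average model set $q_{s,a}=e_s-p_{s,a}+e_1$ and $\mu=e_1$. In both, every policy satisfies the balance equation $\sum_{s,a}\rho^\pi(s,a)q_{s,a}=\mu$.

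For deterministic $\pi$, let $B_\pi$ have rows $q_{s,\pi(s)}$. This matrix is invertible. In the discounted model this is clear. In the average model, $xB_\pi=0$ gives $x\mathbf 1=0$ and then makes $x$ a multiple of the stationary distribution, so $x=0$.

For a vector $c$ indexed by pairs, define the value and the *advantage* by
$$y_c^\pi=B_\pi^{-1}\big(c(s,\pi(s))\big)_s,\qquad A_c^\pi(s,a)=c(s,a)-q_{s,a}y_c^\pi .$$
The balance equation gives $c^\top\rho^\pi=\mu y^\pi_c$ and, for every policy $\phi$,
$$c^\top\rho^\phi-c^\top\rho^\pi=\sum_{s,a}\rho^\phi(s,a)A_c^\pi(s,a). \tag{1}$$

A *switch* replaces $\pi$ by the policy $\pi^{s,a}$ that uses $a$ at $s$ and agrees with $\pi$ elsewhere. Put $\theta^\pi(s,a)=q_{s,a}B_\pi^{-1}e_s^\top$. Since $B_{\pi^{s,a}}B_\pi^{-1}e_s^\top=\theta^\pi(s,a)e_s^\top$, this number is nonzero, and
$$y_c^{\pi^{s,a}}-y_c^\pi=A_c^\pi(s,a)\,B_{\pi^{s,a}}^{-1}e_s^\top=\frac{A_c^\pi(s,a)}{\theta^\pi(s,a)}\,B_\pi^{-1}e_s^\top . \tag{2}$$

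To *price* a pair is to compute $A_r^\pi$ and $A_d^\pi$ at that pair. Our algorithms maintain $B_\pi^{-1}$, $y_r^\pi$, $y_d^\pi$, $\mathfrak r(\pi)$ and $\mathfrak d(\pi)$ for the current policy. A switch costs $O(n^2)$ operations by the Sherman–Morrison formula, and a price costs $O(n)$.

We use the standard termination property of policy improvement.

**Proposition 1** ([Puterman, 1994], §6.4 and §8.6)**.** *Fix $c$. In either model, a sequence of switches $\pi\to\pi^{s,a}$, each with $A_c^\pi(s,a)>0$, never repeats a policy.*

## 3 Extended Markov Ratio Decision Processes and Their Depth

For $\omega\in[0,1]$, the EMRDP problem is
$$\max_\pi\ \mathfrak r(\pi)/\mathfrak d^\omega(\pi). \tag{3}$$
In running time bounds, $\omega$ is a fixed rational number. Two ratios can then be compared in $O(1)$ operations by taking integer powers.

**Assumption 1** (Positivity)**.** *Every policy has $\mathfrak d(\pi)>0$, and some policy has $\mathfrak r(\pi)\ge0$.*

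**Assumption 2** (Depth $D$)**.** *A partition of $\mathcal S$ into layers $\mathcal S_1,\dots,\mathcal S_D$ is given, with the following property. For each $s\in\mathcal S_i$ and each choice of actions on $\mathcal S_1\cup\dots\cup\mathcal S_{i-1}$, there is a linear order $\prec$ on the actions of $s$ such that every deterministic $\pi$ extending this choice satisfies*
$$A_d^\pi(s,a)>0\ \text{ if } a\succ\pi(s),\qquad A_d^\pi(s,a)<0\ \text{ if } a\prec\pi(s).$$

The monotonicity assumption of [Zadorojniy *et al.*, 2023] says that $\mathfrak d(\pi^{s,a})$ increases strictly with $a$, for one order common to all $\pi$ and $s$. By (1),
$$\mathfrak d(\pi^{s,a})-\mathfrak d(\pi)=\rho^{\pi^{s,a}}(s,a)\,A_d^\pi(s,a),$$
so their assumption implies depth one. Their irreducibility and positivity assumptions also imply ours.

Greater depth allows orders to change. For example, a larger position may raise risk under one hedge and lower it under another. Depth two permits this when the hedge is chosen in the first layer and the position in the second.

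## 4 A General Algorithm without Uniqueness

This section does not use Assumption 2.

### 4.1 Algorithm Description

For $t\in\mathbb R$, let $G_t^\pi=A_r^\pi+tA_d^\pi$, the advantage for $r+td$. Given a set $W$ of pairs, call $\pi$ *$t$-optimal on $W$* if $G^\pi_t\le0$ on $W$. Let $\Omega$ be the set of all pairs. By (1), a policy that is $t$-optimal on $\Omega$ maximizes $\mathfrak r+t\mathfrak d$.

A pair $e$ is *eligible* at $\pi$ if $A_d^\pi(e)>0$. Its *crossing time* is then $-A_r^\pi(e)/A_d^\pi(e)$.

Suppose that $\pi$ is $t$-optimal on $W$. A *pivot on $W$* selects an eligible pair $(s,a)\in W$ with least crossing time $t'$, and moves from $(\pi,t)$ to $(\pi^{s,a},t')$. Ties are broken arbitrarily. A *path on $W$* is a sequence of such pivots. We store a path as a list of switches, recording $t$, $\mathfrak r$ and $\mathfrak d$ after each.

**Algorithm 1** The frontier walk.

```
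1: Take any deterministic π. While some pair has (−A_d, A_r)
   lexicographically positive, switch to it.
2: t ← the least crossing time (0 if no pair is eligible)
3: while some pair is eligible do pivot on Ω
4: return a policy of largest ratio on the path of Line 3
```

### 4.2 Correctness

**Lemma 1.** *Let a pivot on $W$ lead from $(\pi,t)$ to $(\pi',t')$. Then $t'\ge t$, and $\pi$ is $\tau$-optimal on $W$ for all $\tau\in[t,t']$. On all of $\Omega$,*
$$G_{t'}^{\pi'}=G_{t'}^\pi=G_t^\pi+(t'-t)A_d^\pi. \tag{4}$$
*In particular, $\pi'$ is $t'$-optimal on $W$.*

*Proof.* For an eligible $e\in W$, we have $G^\pi_\tau(e)\le0$ exactly when $\tau$ is at most its crossing time. For any other $e\in W$, the function $\tau\mapsto G^\pi_\tau(e)$ is nonincreasing. This proves the first two claims. The selected pair has $G_{t'}^\pi=0$, so by (2) the switch does not change the value vector of $r+t'd$. This gives (4). □

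**Theorem 1.** *Under Assumption 1, Algorithm 1 terminates and returns a deterministic policy that is optimal for (3) among all policies. The same path serves every $\omega\in[0,1]$.*

*Proof.* There are finitely many deterministic policies. Hence for one sufficiently negative $t^*$, every switch in Line 1 has positive advantage for $r+t^*d$. Every switch in Line 3 has positive advantage for $d$. Both lines terminate by Proposition 1.

After Line 1, each pair has either $A_d^\pi>0$, or $A_d^\pi=0$ and $A_r^\pi\le0$. So the first policy of the path is $\tau$-optimal for all $\tau$ up to the initial $t$. The last policy has no eligible pair, so it is $\tau$-optimal for all $\tau$ from the final $t$ onward. By Lemma 1, the path contains a maximizer of $\mathfrak r+\tau\mathfrak d$ for every real $\tau$.

Let $\phi$ be any policy with $\mathfrak r(\phi)\ge0$. Take such a maximizer $\pi$ for $\tau=-\omega\,\mathfrak r(\phi)/\mathfrak d(\phi)$, and put $\lambda=\mathfrak d(\pi)/\mathfrak d(\phi)$. By concavity of $\lambda\mapsto\lambda^\omega$,
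$$\mathfrak r(\pi)\ge\mathfrak r(\phi)\big(1+\omega(\lambda-1)\big)\ge\mathfrak r(\phi)\lambda^\omega .$$
Thus the ratio of $\pi$ is at least that of $\phi$. Such a $\phi$ exists, and it beats every policy with negative reward. □

## 5 A Faster Strongly Polynomial Algorithm

We now impose Assumption 2 and construct a path of Algorithm 1 while omitting most of its prices.

### 5.1 Algorithm Description

The algorithm works in *phases*. During a phase, until its final pivot, the actions outside the top layer $\mathcal S_D$ are fixed. So the orders in $\mathcal S_D$ are fixed too, and we number the actions of each $s\in\mathcal S_D$ as $1,\dots,k_s$ accordingly. Then
$$\operatorname{sign}A_d^\pi(s,a)=\operatorname{sign}(a-\pi(s))\qquad(s\in\mathcal S_D). \tag{5}$$

The *height* of $\pi$ is $\sum_{s\in\mathcal S_D}\pi(s)$. Comparisons and minima of vectors are taken coordinatewise on $\mathcal S_D$. For $\pi\le u\le(k_s)_s$, define the window
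$$[\pi,u]=\{(s,a): s\in\mathcal S_D,\ \pi(s)\le a\le u(s)\}.$$

All procedures act on one stored path, whose current endpoint is $(\pi,t)$. Procedure Cut takes a segment that was just computed on $W'$ and shortens it until it is valid on a larger set $W$. Procedure Climb extends the path until the height has grown by at least $L$ or the policy has reached $u$.

```
Cut(W', W):
1: for each pair e in W \ W' do
2:     while G_t^π(e) > 0 do undo the last pivot, restoring π and t

Climb(u, L):                              (L is a power of two)
1: W ← [π, u]
2: if L = 1 then { if π ≠ u then pivot on W; return }
3: repeat twice
4:     u' ← min(u, π + L/2);  W' ← [π, u']
5:     Climb(u', L/2)
6:     Cut(W', W)
7:     if Line 6 undid a pivot then pivot on W
```

**Algorithm 2** EMRDP of depth $D$.

```
1: Take any deterministic π. Visit the states layer by layer, from
   S_1 upward, and switch each to its lowest action.
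2: t ← the least crossing time (0 if no pair is eligible)
3: Z ← the set of pairs whose state is in S_D
4: while some pair is eligible do                     (one phase)
5:     sort and number the actions of each state in S_D
6:     while π ≠ (k_s) on S_D do Climb((k_s), 2^⌈log₂ k⌉)
7:     Cut(Z, Ω)
8:     if some pair is eligible then pivot on Ω
9: return a policy of largest ratio on the path
```

### 5.2 Correctness and Running Time

The first lemma shows that omitted pairs may be checked late, because a violation does not disappear once it occurs.

**Lemma 2.** *Let $W'\subseteq W$. Suppose the stored path ends with a path $(\pi_0,t_0),\dots,(\pi_j,t_j)$ on $W'$, where $\pi_0$ is $t_0$-optimal on $W$. Suppose also that, for each $e\in W\setminus W'$, the sign of $A_d^{\pi_l}(e)$ does not depend on $l$. Then Cut$(W',W)$ stops at some $(\pi_i,t_i)$ with $0\le i\le j$, and:*

1. *the retained segment is a path on $W$;*
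2. *if $i<j$, a pivot on $W$ from $(\pi_i,t_i)$ exists, and it must select a pair outside $W'$.*

*The call uses $j-i$ switches and $|W\setminus W'|+j-i$ prices.*

*Proof.* Fix $e\in W\setminus W'$. By (4), the sequence $G_{t_l}^{\pi_l}(e)$ is monotone in $l$. Its first term is nonpositive, so its nonpositive terms form a nonempty prefix. Cut therefore stops at the last index $i$ that belongs to all these prefixes. Each price either finishes a pair or undoes a pivot, which gives the counts.

For $l<i$ we have $G_{t_{l+1}}^{\pi_l}=G_{t_{l+1}}^{\pi_{l+1}}\le0$ on $W$. So no pair of $W$ that is eligible at $\pi_l$ crosses before $t_{l+1}$, and the step from $\pi_l$ is a pivot on $W$.

If $i<j$, some $e\in W\setminus W'$ satisfies
$$G_{t_i}^{\pi_i}(e)\le0<G_{t_{i+1}}^{\pi_{i+1}}(e)=G_{t_{i+1}}^{\pi_i}(e).$$
Thus $e$ is eligible at $\pi_i$ and crosses strictly before $t_{i+1}$, which is the least crossing time in $W'$. □

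**Lemma 3.** *Suppose that $\pi\le u\le\pi+L$ and that $\pi$ is $t$-optimal on $W=[\pi,u]$. Then Climb$(u,L)$ appends a path on $W$ that either ends at $u$ or raises the height by at least $L$. It uses $O(L)$ switches and $O(nL\log 2L)$ prices, including all work that is undone.*

*Proof.* By (5), pivots only raise actions. The case $L=1$ follows. For $L>1$ we use induction.

Consider one execution of Lines 4–7, starting from a policy $\phi$ that is optimal on $W$ at the current parameter. The recursive call satisfies the hypotheses, so it appends a path on $W'=[\phi,u']\subseteq W$. All policies on that path lie between $\phi$ and $u'$. A pair $(s,a)\in W\setminus W'$ has $a<\phi(s)$ or $a>u'(s)$, so its sign in (5) is constant along the path. By Lemma 2, Lines 4–7 append a path on $W$.

We claim that this path ends at $u$ or gains height at least $L/2$.

- Suppose Cut undoes a pivot. Then Line 7 selects an eligible pair $(s,a)\in W\setminus W'$. Eligibility rules out $a<\phi(s)$, so $u'(s)<a\le u(s)$. This forces $u'(s)=\phi(s)+L/2$, and state $s$ alone gains more than $L/2$.
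- Suppose Cut undoes nothing. By induction the path gains at least $L/2$ or ends at $u'$. In the latter case, either $u'=u$, or $u'(s)=\phi(s)+L/2$ for some $s$.

This proves the claim. Once the policy equals $u$ it stays there, so two executions give the stated conclusion.

The recursion has $2L-1$ calls. Each makes at most two pivots of its own, and each pivot is undone at most once. This gives $O(L)$ switches. A call with parameter $L'$ has a window of at most $n(L'+1)$ pairs. It therefore uses $O(nL')$ prices of its own, plus one for each pivot it undoes. There are $L/L'$ such calls for each $L'=1,2,4,\dots,L$, and summing proves the bound. □

**Lemma 4.** *Algorithm 2 constructs a complete path of Algorithm 1 in at most $(nk)^{D-1}$ phases. Apart from sorting, each phase uses $O(nk)$ switches and $O(n^2k\log k)$ prices.*

*Proof.* When Line 1 treats a state, all lower layers are already final. So afterwards every state uses its lowest action, and all unused pairs are eligible. This is a valid outcome of Line 1 of Algorithm 1.

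Suppose a phase starts with $\pi$ being $t$-optimal on $\Omega$. Each call in Line 6 omits from $Z$ only actions below the current ones. By (5) these are never eligible during the call, and by (4) their $G$-values do not increase. Hence Line 6 appends a path on $Z$, and at its end no pair of $Z$ is eligible. The height can rise by at most $n(k-1)$, and every call but the last raises it by at least $k$. So there are at most $n$ calls.

For a pair $(s,a)\notin Z$, both $\pi(s)$ and the order at $s$ are fixed during Line 6. The sign of $A_d^\pi(s,a)$ is therefore constant, and Lemma 2 applies to Line 7. The phase thus appends a path on $\Omega$. The counts follow from Lemmas 2 and 3.

A pivot in Line 8 selects a pair outside $Z$. This follows from Lemma 2 if Line 7 undid a pivot, and otherwise from the absence of eligible pairs in $Z$. If Line 8 makes no pivot, the algorithm leaves its loop.

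It remains to count the phases. Let $h_i(\pi)$ be the sum over $s\in\mathcal S_i$ of the rank of $\pi(s)$ in the current order at $s$. It takes at most $1+|\mathcal S_i|(k-1)\le nk$ values. A pivot in layer $i$ increases $h_i$ and preserves $h_1,\dots,h_{i-1}$. Consequently $(h_1,\dots,h_{D-1})$ increases lexicographically from the start of one phase to the start of the next. □

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 solves (3) with*
$$O\big(n^{D+2}k^D\log k\big)$$
*arithmetic operations and comparisons, in both models and for every discount factor. It is strongly polynomial for each fixed $D$. In particular, monotone EMRDPs are solved in $O(n^3k\log k)$ operations.*

*Proof.* Correctness follows from Lemma 4 and Theorem 1.

To sort the actions at $s$, first compute all $A_d^\pi(s,a)$ and $\theta^\pi(s,a)$, in $O(nk)$ operations. By Assumption 2 and (2), $a\prec a'$ holds exactly when
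$$A_d^{\pi^{s,a}}(s,a')=A_d^\pi(s,a')-A_d^\pi(s,a)\frac{\theta^\pi(s,a')}{\theta^\pi(s,a)}>0 .$$
Each comparison now takes constant time. Sorting at all states costs $O(n^2k+nk\log k)$. Initialization needs one such sort per state, $n$ switches and one matrix inversion.

A switch costs $O(n^2)$ and a price costs $O(n)$. By Lemma 4, a phase therefore costs $O(n^3k\log k)$, and there are at most $(nk)^{D-1}$ phases. Line 9 scans the stored path.

Finally, let $\ell$ bound the bit length of each input number. Every numerical quantity is an entry of some $B_\pi^{-1}$, or is obtained from such entries and the data by a constant number of matrix–vector products and scalar operations. By Cramer's rule its bit length is $(n\ell)^{O(1)}$. □

For fixed $D$, the bit complexity is thus $k^D(n\ell\log k)^{O(1)}$.

### 5.3 Fast Matrix Multiplication

Lemma 4 can be combined with delayed updates in the manner of [Gast *et al.*, 2023]. Let $\mathrm{MM}(b)$ be the cost of multiplying an $n\times b$ matrix by a $b\times n$ matrix. Its exponent is at most $2.0572$ for $b=n^{0.5286}$ and at most $2.373$ for $b=n$ [Le Gall and Urrutia, 2018]. It is also convex in $\log_n b$ [Lotti and Romani, 1983]. Hence
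$$\mathrm{MM}(b)\le n^{2.0572+o(1)}\,(b/n^{0.5286})^{0.67}\qquad(n^{0.5286}\le b\le n). \tag{6}$$

**Proposition 2.** *For $k\le n^{0.62}$, Algorithm 2 can be implemented with $O(n^{D+1.53}k^{D+0.76})$ arithmetic operations.*

*Proof.* Store a reference policy $\phi$, its advantages, and the matrix $T$ with rows $q_{s,a}B_\phi^{-1}$. Treat $\mu$ as one more row $q$ with zero reward and risk; its advantages are $-\mathfrak r$ and $-\mathfrak d$. The setup costs $O(kn^{2.38})$.

Let $J$ be the set of states switched since $\phi$ was chosen. The matrix $E=B_\pi B_\phi^{-1}$ consists of rows of $T$, and its rows outside $J$ are those of the identity. Therefore
$$A_c^\pi(e)=A_c^\phi(e)-T_{e,J}\,(E_{J,J})^{-1}\big(A_c^\phi(s,\pi(s))\big)_{s\in J}.$$
While $|J|\le b$, block inversion and the Sherman–Morrison formula maintain $(E_{J,J})^{-1}$, and its product with the last vector, in $O(b^2)$ operations per switch. A price then costs $O(b)$. A column of $E^{-1}$ has at most $b+1$ nonzero entries and costs $O(b^2)$. So the numbers $\theta^\pi(s,a)=(TE^{-1})_{(s,a),s}$ for one state cost $O(b^2+kb)$.

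After every $b$ switches, set $\phi\leftarrow\pi$, update the stored advantages, and replace $T$ by $TE^{-1}$. Since $E^{-1}-I$ has at most $b$ nonzero rows, this costs $O(k\,\mathrm{MM}(b))$. For $b\le n$, the amortized cost of a phase is
$$O\big(n^2kb\log k+nk^2\,\mathrm{MM}(b)/b\big).$$
Take $b=\lceil n^{0.5286}k^{0.76}\rceil\le n$. By (6), both terms are $O(n^{2.53}k^{0.76})$. □

## 6 Lower Bounds

At depth one, linear dependence on $k$ is unavoidable: even with one state, every reward must be read. For larger depths we reduce from satisfiability. SETH [Impagliazzo and Paturi, 2001] implies that, for every $\varepsilon>0$, CNF formulas with $V$ variables and $m$ clauses cannot be decided in time $2^{(1-\varepsilon)V}(Vm)^{O(1)}$.

Throughout this section, fix a rational $\omega\in(0,1)$. Fix also the model, with a rational $\beta$ in the discounted case.

### 6.1 Construction

Split the variables into $D$ groups of equal size, adding dummy variables if necessary. Number the assignments of each group $0,\dots,K-1$, where $K=2^{\lceil V/D\rceil}$. Let $\chi_i(j,c)$ be $0$ if assignment $j$ of group $i$ satisfies a literal of clause $c$, and $1$ otherwise. The number of unsatisfied clauses is
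$$U(j_1,\dots,j_D)=\sum_{c=1}^m\prod_{i=1}^D\chi_i(j_i,c).$$
Set
$$N=2(m+1),\quad M=8N^2K,\quad \epsilon_i=\frac{M^{-i}}{8N},\quad \kappa=M^{-D},\quad \eta=\frac{M^{-2D}}{128N},\quad \gamma=\eta\kappa^{D+1}.$$

The process has a root and levels $0,\dots,D$. Level $i$ consists of the $N$ states $(i,c,\sigma)$ with $0\le c\le m$ and $\sigma=\pm1$. The process starts at the root and repeats the cycle
$$\text{root}\to\text{level }D\to\dots\to\text{level }0\to\text{root}.$$

A move into level $i$ is specified by weights $w_0,\dots,w_m\in[-1/N,1/N]$. It enters $(i,c,\sigma)$ with probability $1/N+\sigma w_c/2$, which is at least $1/(2N)$. Under this move, a function $v$ on level $i$ has expectation
$$\bar v_i+\sum_c w_cf_{i,c},\qquad f_{i,c}=\tfrac12\big(v(i,c,1)-v(i,c,-1)\big), \tag{7}$$
where $\bar v_i$ is the mean of $v$ over the level.

The root and the states of level $0$ have one action each. A state of level $i\ge1$ has actions $j=0,\dots,K-1$, and we write $x=jM^{-i}$. The table gives the weights and two auxiliary payoffs. In it, $i\ge1$ and $c\ge1$, and unlisted weights are zero.

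| State | Weights of the outgoing move | $X$-payoff | $Y$-payoff |
|---|---|---|---|
| root | $w_1=\dots=w_m=-\kappa$ | $0$ | $0$ |
| $(i,0,\sigma)$ | $w_0=(x+\sigma\epsilon_i)/\epsilon_{i-1}$ | $0$ | $-x^2/2-\sigma\epsilon_ix$ |
| $(i,c,\sigma)$ | $w_0=x/\epsilon_{i-1}$, $\ w_c=\sigma\kappa\chi_i(j,c)$ | $0$ | $-x^2/2$ |
| $(0,0,\sigma)$ | (returns to the root) | $\sigma\epsilon_0$ | $0$ |
| $(0,c,\sigma)$ | (returns to the root) | $0$ | $\sigma\eta$ |

The two values of $w_0$ are $(8Nj+\sigma)/M$ and $8Nj/M$, so all weights lie in $[-1/N,1/N]$. Every policy therefore induces an irreducible chain. The $Y$-payoffs in levels $i\ge1$ are nonpositive, because $x=0$ or $x\ge2\epsilon_i$.

Let $X(\pi)$ and $Y(\pi)$ be the expected total payoffs in one cycle. Then $|X|\le\epsilon_0\le1$ and $|Y|\le\eta+\sum_{i\ge1}(KM^{-i})^2\le1$.

Let $H$ be the length of the cycle. For a pair at distance $h$ from the root, the occupation measure is $\alpha_h$ times the probability of using that pair in a cycle. Here $\alpha_h=1/H$ in the average model and $\alpha_h=(1-\beta)\beta^h/(1-\beta^H)$ in the discounted model. Dividing the payoffs by $\alpha_h$, taking linear combinations and adding constants gives vectors $d$ and $r$ with
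$$\mathfrak d=1+\delta X,\qquad \mathfrak r=1+\omega\delta X+\omega(1-\omega)\delta^2\,(Y+\gamma/2),\qquad \delta=\gamma/12 . \tag{8}$$
Both quantities are positive under every policy.

### 6.2 Correctness

Call a level *unanimous* under a deterministic policy if all its states use the same action.

**Lemma 5.** *Let $\pi$ be deterministic and put $\Psi=Y+X^2/2$. If levels $1,\dots,D$ are unanimous, with actions $j_1,\dots,j_D$, then $\Psi(\pi)=-\gamma\,U(j_1,\dots,j_D)$. Otherwise $\Psi(\pi)\le-\gamma$.*

*Proof.* We use $\Psi=\max_{t\in\mathbb R}(Y+tX-t^2/2)$. Fix $t$. Let $v(s)$ be the expected $Y$-payoff plus $t$ times the expected $X$-payoff, collected from $s$ until the return to the root.

Suppose levels $1,\dots,i$ are unanimous, and put $z_i=t-\sum_{l=1}^ij_lM^{-l}$. We claim that
$$\bar v_i=\frac{t^2-z_i^2}{2},\qquad f_{i,0}=\epsilon_iz_i,\qquad f_{i,c}=\eta\kappa^i\prod_{l=1}^i\chi_l(j_l,c)\quad(c\ge1). \tag{9}$$
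For $i=0$ this is read from the table. If it holds for $i-1$, then by (7) a state of level $i$ that uses action $j$ has
$$v(i,c,\sigma)-\frac{t^2}2=-\frac{(z_{i-1}-x)^2}{2}+\begin{cases}\sigma\epsilon_i(z_{i-1}-x),&c=0,\\ \sigma\kappa\chi_i(j,c)f_{i-1,c},&c\ge1.\end{cases} \tag{10}$$
When level $i$ is unanimous, this gives (9) for $i$.

If all levels are unanimous, (7) at the root gives $Y+tX-t^2/2=-z_D^2/2-\gamma U$. Maximizing over $t$ proves the first assertion.

Otherwise let $i$ be the lowest level that is not unanimous. Equation (10) still holds at that level. Since $\epsilon_i|z|\le z^2/4+\epsilon_i^2$ for all $z$, each of its states satisfies
$$v-t^2/2\le-(z_{i-1}-x)^2/4+\epsilon_i^2+\eta .$$
Two of these states use different actions, so one of them has $|z_{i-1}-x|\ge M^{-i}/2$. That state is visited with probability at least $1/(2N)$. The payoffs collected before level $i$ are nonpositive. Hence, for every $t$,
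$$Y+tX-\frac{t^2}2\le-\frac{M^{-2i}}{32N}+\epsilon_i^2+\eta\le-\frac{M^{-2i}}{64N}\le-\gamma .\qquad\square$$

**Lemma 6.** *The process has depth $D$, with level $i$ as layer $i$ and all single-action states added to layer $1$. The order at each state is either the numerical order or its reverse.*

*Proof.* Fix any deterministic $\pi$. Now let $v(s)$ be the expected $X$-payoff from $s$ until the return to the root, and define $f_{i,c}$ by (7) for this $v$. Then $|f_{i,c}|\le\epsilon_0$ and $f_{0,0}=\epsilon_0$. If $(i,0,\pm1)$ use the actions $j_\pm$, then
$$f_{i,0}=\frac{4N(j_+-j_-)+1}{M}\,f_{i-1,0}.$$
The numerator is odd, so $|f_{i,0}|\ge\epsilon_i$ for all $i$.

Let $s$ be in level $i\ge1$, and let $g_j$ be the value of $v(s)$ when $s$ uses action $j$. By (7), the difference $g_{j+1}-g_j$ is within $\kappa\epsilon_0$ of $(8N/M)f_{i-1,0}$. The latter has absolute value at least $M^{-i}>\kappa\epsilon_0$. So $g_j$ is strictly monotone in $j$. Its direction is the sign of $f_{i-1,0}$, which depends only on lower levels.

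Finally, expand the equation for $y_d^\pi$ from $s$ until the root is reached. This takes the same number of steps for every action. By (8), we get $A_d^\pi(s,j)=(\delta/\alpha_h)(g_j-g_{\pi(s)})$, where $h$ is the distance of $s$ from the root. □

**Theorem 3.** *Consider the problem of deciding whether the optimum of (3) exceeds $1$, when $\mathfrak r$ and $\mathfrak d$ are positive and the layers are given. Let $\ell$ be the largest bit length of an input number, and let $\varepsilon>0$.*

1. *For each $D\ge2$, SETH excludes time $k^{D-\varepsilon}(n\ell)^{O(1)}$ at depth $D$, even for irreducible processes.*
2. *For each $D\ge3$, SETH excludes time $n^{D-\varepsilon}\ell^{O(1)}$ at depth $D$, even for $k=2$.*
3. *With unbounded depth the problem is NP-hard, even for irreducible processes with $k=2$.*

*Proof.* For $|z|\le1/2$, Taylor's theorem gives
$$\big|(1+z)^\omega-1-\omega z+\tfrac12\omega(1-\omega)z^2\big|\le3\omega(1-\omega)|z|^3 .$$
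Taking $z=\delta X$ in (8), we obtain
$$\left|\frac{\mathfrak r-\mathfrak d^\omega}{\omega(1-\omega)\delta^2}-\Big(\Psi+\frac\gamma2\Big)\right|\le3\delta=\frac\gamma4 .$$
By Lemma 5, a satisfying assignment yields a policy with ratio greater than $1$. If there is none, every deterministic policy has ratio less than $1$, and by Theorem 1 so does every policy.

The instance has $k=K$ and $n=(D+1)N+1$, and it has depth $D$ by Lemma 6. Its numbers have $O(D^2\log M)$ bits, and it can be written in time $K(VmD)^{O(1)}$.

For part 1, fix $D\ge2$. The construction and the supposed algorithm would decide satisfiability in time $(2^{V/D}+2^{(1-\varepsilon/D)V})(Vm)^{O(1)}$, contrary to SETH.

For part 2, replace each $K$-action state $s$ by a complete binary tree of $K-1$ two-action states. The $K$ actions leaving the bottom of the tree are those of $s$, in numerical order. Moves inside the tree are deterministic and have no payoff. The cycle now has length $H=D\log_2K+2$, and we define $r$ and $d$ by (8) as before. The process is unichain, and its deterministic policies realize exactly the same pairs $(X,Y)$.

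Put the whole tree in the layer of $s$. At any tree node, the left action leads to a smaller action of $s$ than the right action does. By the proof of Lemma 6, the order at that node depends only on lower levels, so the depth is still $D$. Now $n=O(DNK)$, and the instance can be written in time $K^2(Vm)^{O(1)}$. For $D\ge3$, the supposed algorithm again contradicts SETH.

For part 3, use the original construction with $D=V$. Then $K=2$ and the reduction takes polynomial time. □

## 7 Summary

We solved monotone EMRDPs in $O(n^3k\log k)$ operations under weaker assumptions than before, and EMRDPs of depth $D$ in $O(n^{D+2}k^D\log k)$ operations. For rational $0<\omega<1$, the exponent of $k$ is optimal at every depth under SETH, and no polynomial algorithm handles all depths unless $\mathrm P=\mathrm{NP}$. The lower bounds concern exact optimization. The exponent of $n$ remains open: for two actions and $D\ge3$, our results place it between $D$ (under SETH) and $D+1.53$.
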